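# A Short Proof for Multi-Swap $k$-Means++

Claude

*Autonomous unpublished manuscript*

## Abstract

Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023) proved that local search guided by $k$-means++ sampling finds a $(9+\varepsilon)$-approximation to Euclidean $k$-means in time $nd\,k^{O(\varepsilon^{-2})}\log^{O(\varepsilon^{-1})}(\Delta)\,2^{\mathrm{poly}(\varepsilon^{-1})}$, where $\Delta$ is the aspect ratio. We give a short, self-contained proof of this theorem with a simpler algorithm. Each step overwrites a few random centers with averages of sampled points, and keeps the change if the cost drops. The analysis reduces to one linear inequality for the expected progress of a step. With $k$-means++ initialization, the dependence on $\Delta$ disappears.

## 1 Introduction

Euclidean $k$-means is a basic formulation of clustering. Given a set $P$ of $n$ points in $\mathbb R^d$, it asks for $k$ centers, placed anywhere in $\mathbb R^d$, that minimize the total squared distance from the points to their nearest centers.

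The $k$-means++ seeding of Arthur and Vassilvitskii [2007] is fast and gives an $O(\log k)$-approximation in expectation. The multi-swap local search of Kanungo et al. [2004] achieves $9+\varepsilon$, but it searches a very large set of possible centers. Lattanzi and Sohler [2019] combined sampling with local search to obtain a large constant ratio in time linear in $n$. The main result of Beretta et al. [2023, Theorem 12] is that such a combination reaches $9+\varepsilon$, with constant probability, in time

$$nd\,k^{O(\varepsilon^{-2})}\log^{O(\varepsilon^{-1})}(\Delta)\cdot 2^{\mathrm{poly}(\varepsilon^{-1})}. \tag{1}$$

Here $\Delta$ is the ratio of the largest to the smallest distance between distinct input points. (Their statement prints the last factor as $2^{-\mathrm{poly}(\varepsilon^{-1})}$. This is a sign misprint, and their proof gives (1).)

Their argument takes about a dozen lemmas. It sets aside the cheap optimal clusters, builds a weighted family of swaps, and shows that the samples may land in the cores of the clusters of a good swap. Each sample is then refined into an approximate optimal center. This requires guessing a radius, dividing the input into three distance classes, and guessing the coefficients of a convex combination.

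**Our Contributions.** We prove the theorem with the smaller running time $nd\,(k/\varepsilon)^{O(\varepsilon^{-2})}\log(2\Delta)$, using no outside result (Corollary 4). The standard guarantee for $k$-means++ then removes the last factor (Corollary 5). Three things make the proof short.

- **One sampling argument covers every cluster.** Averages of sampled points and current centers can imitate the mean of any subset of $P$ (Lemma 2). No cores, radii or coefficients are needed, and cheap clusters get no special treatment.
- **The test swaps are disjoint and unweighted.** They can be read off a suitable numbering of the optimal clusters (Observation 7).
- **We never identify a successful step.** Harmful proposals are rejected, so a step's progress is nonnegative. Its expectation is therefore at least a fixed fraction of that of an ideal proposal, which we bound by linearity (Lemma 6). This replaces the classification of swaps into good and bad, and the concentration argument.

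**Additional Related Work.** The ingredients have earlier sources. Test swaps for $k$-median are due to Arya et al. [2004]. Grouping optimal centers by their nearest current center, and the reassignment used in Lemma 8, are due to Kanungo et al. [2004]; see also Gupta and Tangwongsan [2008]. These analyses handle a large group with overlapping weighted swaps, whereas we leave out its cheapest cluster. Friggstad et al. [2019, Appendix B] derive convergence from a test-swap inequality for deterministic local search, and our recurrence is a randomized analogue.

Estimating a centroid from a small uniform sample is due to Inaba et al. [1994]. The idea behind Lemma 2, that existing centers can stand in for points too close to them to be sampled, is due to Bhattacharya et al. [2018] and was extended by Goyal et al. [2019]. Bhattacharya et al. distinguish two cases according to a cluster's share of the cost, and in the harder one they extract a uniform sample from a larger nonuniform one. We merge the cases by setting the threshold from the total cost, and we need only a pointwise comparison of probabilities.

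One can also approach (1) by combining the analysis of Kanungo et al. with the sampling theorem of Goyal et al., or with the weak coresets of Feldman et al. [2007]. Either route imports a substantial theorem where we use the two-paragraph proof of Lemma 2. Huang et al. [2023] analyze another sampled $t$-swap search, with ratio $50(1+1/t)+\varepsilon$. Ratios well below $9$ are known in polynomial time, through considerably longer arguments based on linear programming [Cohen-Addad et al., 2022, Byrka et al., 2026, Anand et al., 2026].

## 2 Preliminaries

**Notation.** We assume $n>k$, write $[k]=\{1,\dots,k\}$, and count operations on real numbers at unit cost. The mean of a nonempty set $Q$ is $\mu(Q)$. For centers $A$ we put

$$\mathrm{cost}(Q,A)=\sum_{x\in Q}\min_{c\in A}\|x-c\|^2,$$

and we omit braces around single points.

The current solution is a list $\mathcal C=(c_1,\dots,c_k)$, in which repetitions are allowed. Its entry nearest to $x$ is $\mathcal C[x]$, with ties going to the lowest index. Let $\mathrm{ALG}=\mathrm{cost}(P,\mathcal C)$ and let $\mathrm{OPT}$ be the optimal cost, so that $0<\mathrm{OPT}\le\mathrm{ALG}$. Fix an optimal partition of $P$ into nonempty clusters $O_1^*,\dots,O_k^*$ with means $o_1,\dots,o_k$. Thus $\sum_i\mathrm{cost}(O_i^*,o_i)=\mathrm{OPT}$.

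We use a standard identity.

**Lemma 1.** *For every nonempty $Q\subseteq P$ and every $c\in\mathbb R^d$,*

$$\mathrm{cost}(Q,c)=\mathrm{cost}(Q,\mu(Q))+|Q|\cdot\|c-\mu(Q)\|^2.$$

*Proof.* Expand $\|(x-\mu(Q))+(\mu(Q)-c)\|^2$ and sum over $x\in Q$. The cross terms sum to zero. ∎

**Domination.** For finitely supported random variables $y$ and $z$, say that $y$ *$\lambda$-dominates* $z$ if $\Pr[y=v]\ge\lambda\Pr[z=v]$ for every $v$. Multiplying or summing these inequalities gives three facts.

- (a) For tuples with independent entries, the domination factors of the entries multiply.
- (b) Applying the same function to $y$ and $z$ preserves $\lambda$-domination.
- (c) If $y$ $\lambda$-dominates $z$ and $f\ge0$, then $\mathbb E f(y)\ge\lambda\,\mathbb E f(z)$.

**Sampling.** Fix an integer $m\ge1$. As in $k$-means++, a *$D^2$-sample* is a point $x\in P$ chosen with probability $\mathrm{cost}(x,\mathcal C)/\mathrm{ALG}$. A *draw* is a $D^2$-sample with probability $1/2$, and a uniformly random entry of $\mathcal C$ otherwise. A *candidate* is the average of $m$ independent draws.

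**Lemma 2.** *For every nonempty $Q\subseteq P$ there is a random point $z$ such that a candidate $(2km)^{-m}$-dominates $z$ and*

$$\mathbb E\,\mathrm{cost}(Q,z)\le\Big(1+\frac2m\Big)\mathrm{cost}(Q,\mu(Q))+\frac{2\,\mathrm{ALG}}{km}.$$

*Proof.* Let $\tau=\mathrm{ALG}/(km|Q|)$. For $x\in Q$, set $\tilde x=\mathcal C[x]$ if $\mathrm{cost}(x,\mathcal C)<\tau$, and $\tilde x=x$ otherwise. In both cases $\|\tilde x-x\|^2\le\tau$. Now let $x$ be uniform in $Q$, and let $v$ be a possible value of $\tilde x$. If $v$ is a current center, a draw equals $v$ with probability at least $1/(2k)$. Otherwise $v$ is a point of $Q$ of cost at least $\tau$, and $\Pr[\tilde x=v]=1/|Q|$. A draw then equals $v$ with probability at least $\tau/(2\,\mathrm{ALG})=1/(2km|Q|)$. Hence a draw $(2km)^{-1}$-dominates $\tilde x$.

Take $x_1,\dots,x_m$ independent and uniform in $Q$. Let $\bar x$ be their average, and let $z$ be the average of $\tilde x_1,\dots,\tilde x_m$. By (a) and (b), a candidate $(2km)^{-m}$-dominates $z$. The triangle inequality gives $\|z-\bar x\|^2\le\tau$. The vectors $x_t-\mu(Q)$ are independent with mean zero, so $\mathbb E\|\bar x-\mu(Q)\|^2=\mathrm{cost}(Q,\mu(Q))/(m|Q|)$. Using $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$, we get

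$$|Q|\cdot\mathbb E\|z-\mu(Q)\|^2\le\frac2m\,\mathrm{cost}(Q,\mu(Q))+2|Q|\tau .$$

The claim follows from Lemma 1. ∎

The point $z$ appears only in the analysis. The algorithm needs to know neither $Q$ nor $\tau$.

## 3 A Simpler $(9+\varepsilon)$-Approximation Local Search Algorithm

For $J\subseteq[k]$ and points $(y_j)_{j\in J}$, let $\mathcal C_{J,y}$ be the list obtained from $\mathcal C$ by replacing $c_j$ with $y_j$ for every $j\in J$.

**The Algorithm.** A *run* starts from an initial solution $\mathcal C$ and repeats the following step $T$ times.

1. Pick $m$ independent uniform indices from $[k]$, and let $J$ be the set of indices picked.
2. For each $j\in J$, generate an independent candidate $y_j$ with respect to $\mathcal C$.
3. If $\mathcal C_{J,y}$ costs less than $\mathcal C$, set $\mathcal C\leftarrow\mathcal C_{J,y}$.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, and suppose that the initial solution has expected cost at most $\alpha\cdot\mathrm{OPT}$. Set*

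$$m=\lceil300/\varepsilon\rceil,\qquad\theta=k^{-m}(2km)^{-m^2},\qquad T=\lceil2\theta^{-1}\ln(4\alpha/\varepsilon)\rceil .$$

*Then a run ends with expected cost at most $(9+\varepsilon/2)\,\mathrm{OPT}$. The best of $\lceil100/\varepsilon\rceil$ independent runs is a $(9+\varepsilon)$-approximation with probability at least $0.99$. Apart from initialization, these runs take total time $nd\,(k/\varepsilon)^{O(\varepsilon^{-2})}\log(2\alpha)$.*

Since $(1/\varepsilon)^{O(\varepsilon^{-2})}\le2^{\mathrm{poly}(\varepsilon^{-1})}$, each of the next two corollaries gives the theorem of Beretta et al.

**Corollary 4.** *Started from any $k$ distinct input points, the algorithm finds a $(9+\varepsilon)$-approximation with probability at least $0.99$ in time $nd\,(k/\varepsilon)^{O(\varepsilon^{-2})}\log(2\Delta)$.*

*Proof.* Scale so that distances between distinct input points lie in $[1,\Delta]$. The initial cost is at most $(n-k)\Delta^2$. Summing Lemma 1 over $c\in Q$ gives

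$$2|Q|\,\mathrm{cost}(Q,\mu(Q))=\sum_{x,c\in Q}\|x-c\|^2\ge|Q|(|Q|-1).$$

Hence $\mathrm{OPT}\ge\sum_i(|O_i^*|-1)/2=(n-k)/2$, and we may take $\alpha=2\Delta^2$. ∎

**Corollary 5.** *Started from $k$-means++, the algorithm has the same guarantee in time $nd\,(k/\varepsilon)^{O(\varepsilon^{-2})}$.*

*Proof.* Arthur and Vassilvitskii [2007] show that $k$-means++, which takes time $O(ndk)$, returns $k$ centers of expected cost at most $8(\ln k+2)\,\mathrm{OPT}$. Take $\alpha=8(\ln k+2)$. ∎

### 3.1 Analysis of the Algorithm

Theorem 3 follows from a bound on the progress of one step.

**Lemma 6.** *From any current solution, one step lowers the cost in expectation by at least*

$$\theta\left[\Big(\frac23-\frac5m\Big)\mathrm{ALG}-6\,\mathrm{OPT}\right].$$

*Proof of Theorem 3.* Put $\beta=2/3-5/m$. Our choice of $m$ gives $1/2\le\beta<1$ and

$$\frac6\beta=9+\frac{135}{2m-15}\le9+\frac\varepsilon4 .$$

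Let $u_t$ be the expected cost after $t$ steps, minus $(6/\beta)\,\mathrm{OPT}$. Averaging Lemma 6 over the current solution gives $u_{t+1}\le(1-\theta\beta)u_t$. Therefore

$$u_T\le(1-\theta\beta)^Tu_0\le e^{-\theta T/2}\alpha\,\mathrm{OPT}\le\frac\varepsilon4\,\mathrm{OPT},$$

which proves the bound in expectation.

By Markov's inequality, a run ends above $(9+\varepsilon)\,\mathrm{OPT}$ with probability at most $(9+\varepsilon/2)/(9+\varepsilon)\le1-\varepsilon/20$. All the runs do so with probability at most $e^{-5}<0.01$.

A step spends $O(ndk)$ time computing costs and $O(m^2(n+d))$ time generating candidates. Since $\theta^{-1}=(k/\varepsilon)^{O(\varepsilon^{-2})}$, the time bound follows. ∎

It remains to prove Lemma 6. From now on, $\mathcal C$ is fixed.

**Disjoint test swaps.** Say that the index $j$ *captures* an optimal cluster if $c_j$ is the current center nearest to the cluster's mean, with ties going to the lowest index. Each cluster is captured by exactly one index, so we may renumber the clusters as follows. For every $j$ that captures some cluster, give the number $j$ to a cluster of least current cost $\mathrm{cost}(\cdot,\mathcal C)$ among those it captures. Assign the remaining numbers arbitrarily.

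Let $\sigma(i)$ be the index that captures $O_i^*$, and let $F_j=\{i:\sigma(i)=j\}$. The nonempty sets $F_j$ partition $[k]$, and each of them contains its own index $j$. Define a family $\mathcal S$ of subsets of $[k]$, called *swaps*, by two rules.

- If $1\le|F_j|\le m$, add $F_j$ to $\mathcal S$.
- If $|F_j|>m$, add the singleton $\{i\}$ for every $i\in F_j\setminus\{j\}$, and call $j$ *skipped*.

**Observation 7.**

- *(i) The swaps are nonempty, disjoint and of size at most $m$. They cover exactly the indices that are not skipped.*
- *(ii) A swap that contains $\sigma(i)$ also contains $i$.*
- *(iii) $\sum_{j\text{ skipped}}\mathrm{cost}(O_j^*,\mathcal C)\le\mathrm{ALG}/m$.*

*Proof.* Part (i) holds by construction. For (ii), the index $j=\sigma(i)$ lies in $F_j$. So the only swap that can contain it is $F_j$ itself, which contains $i$. For (iii), a skipped $j$ numbers the cheapest of more than $m$ clusters, so $\mathrm{cost}(O_j^*,\mathcal C)\le\frac1m\sum_{i\in F_j}\mathrm{cost}(O_i^*,\mathcal C)$. Now sum over the disjoint sets $F_j$. ∎

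Write $\mathrm{gain}(J,z)=\mathrm{ALG}-\mathrm{cost}(P,\mathcal C_{J,z})$. This quantity may be negative, and it depends on $z$ only through $(z_j)_{j\in J}$.

**Lemma 8.** *For all $z_1,\dots,z_k\in\mathbb R^d$,*

$$\sum_{J\in\mathcal S}\mathrm{gain}(J,z)\ge\Big(\frac23-\frac1m\Big)\mathrm{ALG}-5\,\mathrm{OPT}-\sum_{i=1}^k\mathrm{cost}(O_i^*,z_i).$$

*Proof.* Fix $x\in O_i^*$. We add up its savings $\mathrm{cost}(x,\mathcal C)-\mathrm{cost}(x,\mathcal C_{J,z})$ over all $J\in\mathcal S$.

First consider the swaps that contain $i$. If $i$ is not skipped, there is exactly one, and it saves at least $\mathrm{cost}(x,\mathcal C)-\mathrm{cost}(x,z_i)$. If $i$ is skipped, there is none, and we bound the contribution $0$ from below by $-\mathrm{cost}(x,z_i)$.

Next consider the swaps that do not contain $i$. By (i), at most one of them overwrites the entry $\mathcal C[x]$, and the others cannot raise the cost of $x$. By (ii), that one swap retains $c_{\sigma(i)}$. So together these swaps save at least $\mathrm{cost}(x,\mathcal C)-\mathrm{cost}(x,c_{\sigma(i)})$. This number is nonpositive, so the bound also holds if none of them overwrites $\mathcal C[x]$.

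Summing both contributions over all $x\in P$ and using (iii), we obtain

$$\sum_{J\in\mathcal S}\mathrm{gain}(J,z)\ge\Big(2-\frac1m\Big)\mathrm{ALG}-\sum_i\mathrm{cost}(O_i^*,z_i)-\sum_i\mathrm{cost}(O_i^*,c_{\sigma(i)}). \tag{2}$$

We now bound the last sum. For real $a,b$ we have $(a+b)^2\le4a^2+\frac43b^2$, as the difference is $(3a-b)^2/3$. Since $c_{\sigma(i)}$ is the current center nearest to $o_i$, every $x\in O_i^*$ satisfies

$$\|o_i-c_{\sigma(i)}\|^2\le\|o_i-\mathcal C[x]\|^2\le4\|o_i-x\|^2+\tfrac43\|x-\mathcal C[x]\|^2 .$$

Sum this over all $x$ and apply Lemma 1:

$$\sum_i\mathrm{cost}(O_i^*,c_{\sigma(i)})=\mathrm{OPT}+\sum_i|O_i^*|\cdot\|o_i-c_{\sigma(i)}\|^2\le5\,\mathrm{OPT}+\tfrac43\,\mathrm{ALG}.$$

Substituting into (2) proves the lemma. ∎

**From test swaps to random swaps.** We finish by comparing the algorithm's proposals with the ideal points of Lemma 2.

*Proof of Lemma 6.* Let $z_1,\dots,z_k$ be independent, with $z_i$ given by Lemma 2 for $Q=O_i^*$. Since $\mathrm{OPT}\le\mathrm{ALG}$,

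$$\sum_i\mathbb E\,\mathrm{cost}(O_i^*,z_i)\le\Big(1+\frac2m\Big)\mathrm{OPT}+\frac2m\,\mathrm{ALG}\le\mathrm{OPT}+\frac4m\,\mathrm{ALG}. \tag{3}$$

A step lowers the cost by exactly $\mathrm{gain}(J,y)^+$, where $a^+=\max\{a,0\}$. Each $J\in\mathcal S$ is nonempty and has at most $m$ elements, so the step picks it with probability at least $k^{-m}$. Given this choice, the tuple $(y_j)_{j\in J}$ $(2km)^{-m^2}$-dominates $(z_j)_{j\in J}$, by Lemma 2 and (a). Applying (c) to the nonnegative function $\mathrm{gain}(J,\cdot)^+$, we find that the expected decrease is at least

$$k^{-m}\sum_{J\in\mathcal S}\mathbb E\big[\mathrm{gain}(J,y)^+\big]\;\ge\;\theta\sum_{J\in\mathcal S}\mathbb E\big[\mathrm{gain}(J,z)^+\big]\;\ge\;\theta\;\mathbb E\sum_{J\in\mathcal S}\mathrm{gain}(J,z).$$

By Lemma 8 and (3), the last expectation is at least $\big(\frac23-\frac5m\big)\mathrm{ALG}-6\,\mathrm{OPT}$. ∎

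## Conclusion and Future Directions

The $(9+\varepsilon)$ guarantee for sampled local search follows from one sampling lemma, one swap inequality and linearity of expectation. We have not optimized the constants, and we make no claim about practical performance. The exponent $O(\varepsilon^{-2})$ arises because a step replaces up to $m$ centers using $m$ draws each, and the analysis loses a factor $2km$ per draw. Correlating the draws might reduce this loss. That would be a step towards the running time $\widetilde O(2^{\mathrm{poly}(1/\varepsilon)}ndk)$ that Beretta et al. ask for.
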